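# Majorizing Measures for Pareto Frontiers: The Size and Sign of the Hypervolume Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead methods for multi-objective Bayesian optimization rank experiments by the expected hypervolume of a Gaussian process, namely the updated posterior mean. With one objective this is an expected supremum, which is governed by the Sudakov–Fernique inequality and Talagrand's majorizing measure theorem. We prove counterparts of both for Pareto frontiers. Our main result bounds the probability that the frontier dominates a target, from above and below, by a single linear scalarization whose weights vary with the design. It allows arbitrary means, kernels and correlations, and it loses nothing with the size or dimension of the search space. We deduce a metric formula for the $M$-th root of the expected hypervolume of $M$ independent centered objectives, accurate up to a universal constant. We also obtain a reduction to single-objective problems with optimal dependence on $M$. Finally, we settle the question of Daulton, Balandat and Bakshy on the sign of the hypervolume knowledge gradient. It is non-negative for every mean exactly when a cyclical monotonicity condition holds. Independent objectives satisfy this condition, and positively correlated ones can violate it.

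## 1. Introduction

In multi-objective Bayesian optimization (MOBO), a practitioner often has a choice among very different experiments. Objectives may be measured separately, at several fidelities, and in large batches. The hypervolume knowledge gradient (HV-KG) of Daulton et al. (2023) puts all of these on one scale, the expected increase in the hypervolume of the posterior mean. Little is known about this scale. No theorem says which features of a model and an experiment make the value large, and whether it is even non-negative under a Gaussian process (GP) prior was left open (Daulton et al., 2023, Appendix C).

As an example, consider two families of battery designs whose predicted performance sits at the reference point. In the first family only capacity is uncertain, and in the second only lifetime is. Testing both families can greatly improve the best capacity, the best lifetime, and the best value of every weighted sum. Yet no design improves on both counts, so the hypervolume gain is zero. The value of an experiment depends on whether the objectives can be large *at the same design*.

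That event involves a supremum over designs of a minimum over objectives. It is neither convex nor concave in the data, so the classical theory of Gaussian suprema does not apply directly. We show that the minimum can be replaced by a weighted sum, provided that each design has its own weights. The weights are fixed before any data are seen.

**Contributions**

1. We prove this linearization for every multi-output GP and at every probability level (Theorem 4.1).
2. We derive a majorizing measure theorem for attainment probabilities and expected hypervolume (Theorem 5.1).
3. For independent objectives, we show that a target is out of reach essentially only when the designs can be divided among the objectives so that each objective alone excludes its share (Theorem 6.1).
4. We give an exact comparison theorem for expected hypervolume and characterize when HV-KG is non-negative (Theorems 7.1 and 7.2). We deduce that coupled HV-KG is consistent for independent objectives, and show that decoupled HV-KG need not be.

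## 2. Preliminaries

### 2.1. Hypervolume and Attainment

The search space $\mathcal X$ is a compact metric space with a fixed countable dense subset $\mathcal X_0$. We maximize $M$ objectives and place the reference point at the origin. Vector inequalities, including strict ones, hold in every coordinate. We write $\Delta_k$ for the probability simplex in $\mathbb R^k$, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\bar\Phi$ for the standard normal tail.

**Definition 2.1.** The hypervolume of $P\subset\mathbb R^M$ is
$$\mathrm{HV}(P)=\mathrm{vol}\{z>0: z<y\text{ for some }y\in P\}.$$
For continuous $y:\mathcal X\to\mathbb R^M$, let $H_N(y)=\max_{|X|\le N}\mathrm{HV}(y(X))$ and $H_\infty(y)=\mathrm{HV}(y(\mathcal X))=\sup_NH_N(y)$.

The *attainment function* of a continuous random function $Y$ is $p(z;Y)=\mathbb P(\exists x:Y(x)>z)$. By Fubini's theorem, $\mathbb EH_\infty(Y)=\int_{z>0}p(z;Y)\,dz$. Integrating only over targets that a fixed frontier does not dominate gives the expected hypervolume improvement over that frontier.

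### 2.2. Experiments with Partial Information

Let $\mu$ be the current posterior mean. After any batch of evaluations, whether coupled, decoupled or multi-fidelity, the new posterior mean at the target fidelity is
$$Y=\mu+g,$$
where $g$ is a centered GP whose covariance does not depend on $\mu$. Taking $g=f-\mu$ describes the objective $f$ itself. We assume only that $\mu$ and the paths of $g$ are continuous, and we write $\sigma_m(x)=\|g_m(x)\|$.

For a Pareto set size $N_p\le\infty$ and $\psi^*=H_{N_p}(\mu)$, define
$$\alpha(\mu,g)=\mathbb EH_{N_p}(Y)-\psi^*,\qquad \alpha^+(\mu,g)=\mathbb E\big(H_{N_p}(Y)-\psi^*\big)_+ .$$
The first quantity is HV-KG. The second is the clamped form that Daulton et al. (2023) use in their cost-weighted variants.

We say that the objectives are *independent* if $g_1,\dots,g_M$ are independent processes. This holds for every batch when the objectives have independent priors and independent noise.

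## 3. Related Work

With one objective, the knowledge gradient is non-negative by Jensen's inequality (Frazier et al., 2008), and Bect et al. (2019) prove its consistency. Buckingham et al. (2023) extend both facts to decoupled objectives under linear utilities, which see only the convex hull of the frontier. Monotonicity of expected hypervolume improvement has been studied for one random point with independent coordinates (Emmerich et al., 2011; Emmerich, 2026). In HV-KG all points of the frontier move together, and models for decoupled evaluation may also correlate the objectives (Renganathan and Bachman, 2026).

Attainment functions (Grunert da Fonseca et al., 2001) and other summaries of a GP's frontier are usually estimated by simulation (Binois et al., 2015; Tu et al., 2024). Hypervolume is an average of nonlinear Chebyshev-type scalarizations (Golovin and Zhang, 2020), but this leaves the max–min in place. Bounding it by the coordinatewise maxima, as in Daulton et al. (2023, Lemma B.2), can lose an unbounded factor, as the example above shows.

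In probability theory, Gordon (1985) compares two Gaussian max–min problems. Dębicki et al. (2010, 2015) obtain upper bounds and high-threshold asymptotics for a vector-valued GP to exceed a threshold in all coordinates. Point-dependent weights are a known device for such upper bounds. To our knowledge, no matching lower bound was available for general processes at a fixed threshold. For scalar processes, that role is played by the theorem of Talagrand (1987).

Our proof conditions a Gaussian vector on the convex cell where one linear form is largest, which preserves concentration. This idea also appears in the solution of Talagrand's convexity problem by Hua et al. (2026). The new step is to optimize the weights, so that every coordinate has a non-negative conditional mean on every cell. Our comparison theorem uses Gaussian interpolation as in Chatterjee (2005).

## 4. Scalarizing with Design-Dependent Weights

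We state the main result for general arrays. Let $I$ be countable, and let $Y_i=a_i+G_i\in\mathbb R^k$ for $i\in I$, where the $a_i$ are deterministic and the $G_i$ are centered and jointly Gaussian. Let $\sigma_i$ be the vector of standard deviations of $G_i$. For weights $\lambda\in\Delta_k^I$, put
$$p(Y)=\mathbb P(\exists i:Y_i>0),\qquad p_\lambda(Y)=\mathbb P(\exists i:\langle\lambda_i,Y_i\rangle>0),\qquad\omega=\inf_i\mathbb P(G_i\ge0).$$
Clearly $p(Y)\le p_\lambda(Y)$ for all $\lambda$. If each $G_i$ has independent coordinates, then $\omega\ge2^{-k}$.

**Theorem 4.1.** *For every such array there are deterministic weights $\lambda\in\Delta_k^I$ such that, for all $\kappa>0$ and $t>1$,*

*(i)* $\;p(Y+\kappa\sigma)\ \ge\ \big(1-ke^{-\kappa^2/2}\big)\,p_\lambda(Y)$,

*(ii)* $\;p(a+tG)\ \ge\ \omega\,\exp\!\Big(-\dfrac{k}{2(t^2-1)}\Big)\,p_\lambda(Y)$.

Thus the trivial inequality can be reversed after a shift of about $\sqrt{2\log k}$ standard deviations, or after an arbitrarily small inflation of the noise. Neither bound involves the size of $I$ or the dependence between indices. Both are multiplicative, so they remain informative for very unlikely targets.

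The weights must be allowed to vary. For the deterministic vectors $(2,-1)$ and $(-1,2)$ we have $p=0$, while every common weight gives $p_\lambda=1$. For one nondegenerate centered vector, $p_\lambda=1/2$ and $p(tG)=\omega$, so the factor $\omega$ is necessary. If its coordinates are independent, then $p(G+\kappa\sigma)=(1-\bar\Phi(\kappa))^k$, so the shift $\sqrt{2\log k}$ is asymptotically sharp.

**Corollary 4.2.** *Let $Y=\mu+g$ be any multi-output GP as in Section 2.2.*

*(i) If $\sigma_m(x)\le\bar\sigma$ for all $m$ and $x$, then for every $z$,*
$$0\le\inf_{\lambda:\mathcal X_0\to\Delta_M}\mathbb E\sup_{x\in\mathcal X_0}\langle\lambda(x),Y(x)-z\rangle-\mathbb E\max_x\min_m\big(Y_m(x)-z_m\big)\le\big(3+\sqrt{2\log 2M}\big)\bar\sigma .$$

*(ii) Let $N_p<\infty$. For $v\ge0$, form the array $(Y(x_j)-z_j)_{j\le N_p}\in\mathbb R^{N_pM}$, indexed by all $x_j\in\mathcal X_0$ and $z_j\in\mathbb Q^M$ with $\mathrm{HV}(\{z_j\})>v$. Let $\ell(v)=\inf_\lambda p_\lambda$ for this array. For $\delta\in(0,1)$ and $\kappa=\sqrt{2\log(N_pM/\delta)}$,*
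$$\alpha^+(\mu,g)\ \le\ \int_{\psi^*}^\infty\ell(v)\,dv\ \le\ \frac{\mathbb E\big(H_{N_p}(Y+\kappa\sigma)-\psi^*\big)_+}{1-\delta}.$$

The infimum in (i) is a convex program. It locates the expected frontier, however non-convex that frontier is, to within the uncertainty at a single design.

## 5. A Majorizing Measure Theorem

Fix a target $z$ and weights $\lambda:\mathcal X_0\to\Delta_M$. The *margin* of a design is $c(x)=\langle\lambda(x),z-\mu(x)\rangle$. Call $\lambda$ *admissible* if, for each $x$, either $c(x)>0$, or $c(x)=0$ and $\langle\lambda(x),g(x)\rangle=0$ almost surely. With the convention $0/0=0$, let
$$T_{z,\lambda}=\{0\}\cup\big\{\langle\lambda(x),g(x)\rangle/c(x):x\in\mathcal X_0\big\}\subset L^2 .$$
Write $w(T)=\mathbb E\sup_{h\in T}h$ and $\rho(T)=\sup_{h\in T}\|h\|$, and define
$$\Gamma_s(z)=\inf_{\lambda\text{ admissible}}\big[w(T_{z,\lambda})+s\,\rho(T_{z,\lambda})\big],\qquad\inf\emptyset=\infty .$$
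By Talagrand's theorem, $w(T)$ is within a universal factor of the metric functional $\gamma_2(T)$ recalled in Appendix A.1. Up to such a factor, $\Gamma_s$ is therefore a geometric quantity computed from the mean and the kernel.

**Theorem 5.1.** *Let $Y=\mu+g$, $\omega=\inf_x\mathbb P(g(x)\ge0)$ and $s\ge1$.*

*(i) If $\Gamma_s(z)<1$, then $p(z;Y)\le e^{-s^2/2}$.*

*(ii) If $\Gamma_s(z)\ge5$, then $p(z;Y)\ge\omega\,e^{-M/2}\,\bar\Phi(s)$.*

*(iii) If $\mu=0$ and $\mathcal K=\{z>0:\Gamma_{\sqrt M}(z)\ge1\}$, then*
$$\omega\,55^{-M}\,\mathrm{vol}(\mathcal K)\ \le\ \mathbb EH_\infty(g)\ \le\ 2\,\mathrm{vol}(\mathcal K).$$

Replacing $g$ by $5g$ multiplies $\Gamma_s$ by five, so the conditions in (i) and (ii) meet after a universal rescaling. For independent objectives and $s\ge\sqrt M$, both bounds have the form $e^{-\Theta(s^2)}$. For independent objectives, (iii) also gives
$$\tfrac1{110}\,\mathrm{vol}(\mathcal K)^{1/M}\le\big(\mathbb EH_\infty(g)\big)^{1/M}\le2\,\mathrm{vol}(\mathcal K)^{1/M}$$
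for every $M$, every search space and every choice of kernels. The case $M=1$ is the classical relation $\mathbb E\sup g_+\asymp\gamma_2$.

## 6. Decoupling the Objectives

One way to rule out a target is to assign each design to one objective and check that this objective falls short there. The best bound of this kind is
$$Q(z)=\min\Big\{1,\ \inf_{\mathcal X_0=\mathcal X_1\sqcup\dots\sqcup\mathcal X_M}\ \sum_{m=1}^M\mathbb P\big(\exists x\in\mathcal X_m:Y_m(x)>z_m\big)\Big\}.$$
Each term involves one objective only, and the partition is deterministic. For independent objectives, there is essentially no other obstruction.

**Theorem 6.1.** *There is a universal constant $C$ such that, for independent objectives, every $\mu$ and $z$, and every $t\ge C\sqrt M$,*
$$p(z;\mu+g)\ \le\ Q(z)\ \le\ C^M\,p(z;\mu+tg).$$

Both dependences on $M$ are optimal up to the value of $C$. One design with mean $z$ and positive variances has $Q=1/2$ and $p=2^{-M}$. Next take $n$ designs with independent standard normal values, and let $z_m=\sqrt{\log n}$. Some part contains at least $n/M$ designs, so $Q(z)\to1$. In contrast, $p(z;tg)\le n^{1-M/(2t^2)}\to0$ whenever $t^2<M/2$.

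For a centered scalar process $h$, let $\mathrm{KG}(h)=\mathbb E\sup_{x\in\mathcal X_0}h(x)_+$. This is its single-objective knowledge gradient when a default option of value zero is available.

**Corollary 6.2.** *Let the objectives be independent.*

*(i) Let $\tilde Y$ be any continuous process whose $m$-th coordinate has the law of $Y_m$, with arbitrary, possibly non-Gaussian, dependence between coordinates. Then $p(z;\tilde Y)\le C^Mp(z;\mu+C\sqrt M\,g)$ for all $z$.*

*(ii) Suppose that $\mu=0$, $N_p<\infty$ and all $\sigma_m(x)>0$. Let $\Pi=\inf\prod_m\mathrm{KG}(g_m/\theta_m)$, where the infimum is over positive functions with $\prod_m\theta_m(x)=1$ for all $x$. For a universal constant $C'$,*
$$(C'\sqrt M)^{-M}\,\Pi\ \le\ \alpha(0,g)\ \le\ N_p\,\Pi .$$

Part (i) limits how much an independent model can underestimate the frontier when the objectives are in fact dependent. Part (ii) factors the value of a decoupled batch into one knowledge gradient per objective. The objectives interact only through the rescaling $\theta$.

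## 7. The Sign of HV-KG

### 7.1. Comparing Expected Hypervolumes

For centered GPs $g$ and $g'$, let $D_{ml}(x,x')=\mathbb E[g'_m(x)g'_l(x')]-\mathbb E[g_m(x)g_l(x')]$.

**Theorem 7.1.** *Let $X$ be finite. Then $\mathbb E\,\mathrm{HV}((\mu+g)(X))\le\mathbb E\,\mathrm{HV}((\mu+g')(X))$ for every $\mu$ if and only if both of the following hold.*

*(a) For all $m$ and all $x,x'\in X$, we have $D_{mm}(x,x)\ge0$ and $D_{mm}(x,x)+D_{mm}(x',x')\ge2D_{mm}(x,x')$.*

*(b) For all $m\ne l$ and all distinct $x_1,\dots,x_n\in X$,*
$$\sum_{j=1}^nD_{ml}(x_j,x_j)-\sum_{j=1}^{n-1}D_{ml}(x_{j+1},x_j)\ge0 .$$

Condition (a) is the Sudakov–Fernique condition for each objective. Condition (b) has no single-objective analogue.

### 7.2. Non-Negativity

**Theorem 7.2.** *We have $\alpha(\mu,g)\ge0$ for every continuous $\mu$ if and only if, for all $m\ne l$ and every finite list of $n\le N_p$ distinct designs,*
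$$\sum_{j=1}^n\mathbb E\big[(g_m(x_j)-g_m(x_{j+1}))\,g_l(x_j)\big]\ge0,\qquad g(x_{n+1}):=0.\tag{1}$$
*In particular, HV-KG is always non-negative for independent objectives.*

Suppose that $N_p=\infty$ and $\mathcal X$ is a hyperrectangle. Continuity then allows repeated designs in (1), and a cycle may be traversed arbitrarily often. Hence (1) says exactly that the pairs $(g_m(x),g_l(x))$, together with $(0,0)$, are *cyclically monotone* in $L^2$. By Rockafellar (1966), this means that they lie in the graph of the subdifferential of a convex function.

Positive correlation does not imply (1). Let one standardized observation $\varepsilon$ move two designs to
$$(2L+\varepsilon,\ L+3\varepsilon)\quad\text{and}\quad(L+3\varepsilon,\ 2L+\varepsilon).$$
All four updates are positively correlated. With overwhelming probability for large $L$, the hypervolume is $2(2L+\varepsilon)(L+3\varepsilon)-(L+3\varepsilon)^2$. So for $N_p\ge2$ we get $\alpha\to-3$ as $L\to\infty$.

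### 7.3. Consistency

**Corollary 7.3.** *Let $f$ have independent GP coordinates with continuous paths, observed with independent Gaussian noise of fixed positive variances. Let $N_p<\infty$, and let $X_n$ maximize the hypervolume of the posterior mean over sets of at most $N_p$ designs after $n$ steps.*

*(i) If each step evaluates all objectives at a maximizer of HV-KG, then $\mathrm{HV}(f(X_n))\to H_{N_p}(f)$ almost surely.*

*(ii) If each step evaluates one design–objective pair that maximizes HV-KG per unit cost, clamped or not, then this convergence can fail with positive probability.*

## 8. Discussion

Weighted sums are known to miss the non-convex parts of a Pareto frontier. For Gaussian models, letting the weights depend on the design removes this defect, at a price that does not grow with the search space. The theory of Gaussian suprema then becomes available for hypervolume.

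The results have three limits. Theorems 4.1, 5.1 and 6.1 concern one batch or one posterior, and they give no regret rate for an adaptive policy. For a general mean they control attainment probabilities and improvement integrals. They do not give the unclamped difference $\alpha$ up to a constant factor when it is much smaller than $\psi^*$. Finally, the weights range over all designs, so we do not claim a faster way to compute HV-KG.

## A. Theoretical Results

### A.1. Preliminaries

We use four standard facts.

**(F1) Concentration** (Boucheron et al., 2013). Let $S$ be a maximum, or a maximum of minima, of finitely many jointly Gaussian variables with standard deviations at most $\rho$. Then
$$\mathrm{Var}\,S\le\rho^2,\qquad\mathbb Ee^{u(S-\mathbb ES)}\le e^{u^2\rho^2/2},\qquad\mathbb P(S>\mathbb ES+u\rho)\le e^{-u^2/2}\quad(u\ge0).$$
By Cantelli's inequality, $\mathbb P(S>c)<1/2$ implies $\mathbb ES\le c+\rho$. These statements extend to countable suprema by monotone limits.

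**(F2) Convex conditioning** (Brascamp and Lieb, 1976). A nondegenerate Gaussian vector with covariance $\Sigma$, conditioned on a convex set of positive probability, has covariance $\preceq\Sigma$.

**(F3) Majorizing measures** (Talagrand, 1987; 2021, Chapter 2). Let $T$ be a countable centered Gaussian family. Up to universal factors, $w(T)$ equals
$$\gamma_2(T)=\inf\sup_{h\in T}\sum_{n\ge0}2^{n/2}\,\mathrm{dist}_{L^2}(h,T_n),$$
where the infimum is over $T_n\subset T$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$. If $A=\mathbb E\sup_T|h|<\infty$, there are also $Z_1,Z_2,\dots$ in the closed span of $T$ with $\|Z_n\|\le K_0A/\sqrt{\log(n+1)}$ such that every $h\in T$ is a *subconvex combination* $\sum_n\pi_nZ_n$, meaning that $\pi_n\ge0$ and $\sum_n\pi_n\le1$. The constant $K_0$ is universal.

**(F4) Interpolation.** Let $G,G'$ be independent centered Gaussian vectors, and let $D=\mathrm{Cov}\,G'-\mathrm{Cov}\,G$. For smooth $F$ with derivatives of polynomial growth,
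$$\mathbb EF(G')-\mathbb EF(G)=\tfrac12\int_0^1\sum_{i,j}D_{ij}\,\mathbb E\,\partial_i\partial_jF\big(\sqrt u\,G'+\sqrt{1-u}\,G\big)\,du .$$

### A.2. Proofs

We first construct a random index at which the whole vector $Y_i$ has non-negative mean and is concentrated (Lemma A.1). This gives Theorem 4.1, from which Theorems 5.1 and 6.1 follow. The results of Section 7 are proved separately.

**Lemma A.1.** *Let $I$ be finite and $\Sigma_i=\mathrm{Cov}\,Y_i$. There exist $\lambda\in\Delta_k^I$ and a coupling of $Y$ with a random $J\in I\cup\{*\}$ such that $\mathbb P(J\ne*)\ge p_\lambda(Y)$ and, for each $i\in I$ with $\mathbb P(J=i)>0$,*
$$b_i:=\mathbb E[Y_i\mid J=i]\ge0,\qquad\mathbb E\big[e^{\langle v,Y_i-b_i\rangle}\mid J=i\big]\le e^{v^\top\Sigma_iv/2}\quad\text{for all }v.\tag{2}$$

*Proof.* Suppose first that the whole array has a density. Let $\lambda$ minimize the continuous function
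$$\lambda\mapsto\mathbb E\max\big\{0,\ \max_i\langle\lambda_i,Y_i\rangle\big\}$$
on the compact set $\Delta_k^I$. Ties in this maximum have probability zero. Let $J$ be the maximizing index, with $J=*$ if the maximum is $0$. Then $\mathbb P(J\neq *)=p_\lambda(Y)$.

Move $\lambda_i$ toward the $m$-th vertex of the simplex. By dominated convergence the directional derivative is
$$\mathbb E\big[(Y_{im}-\langle\lambda_i,Y_i\rangle)\mathbb 1\{J=i\}\big],$$
and it is non-negative by minimality. Since $\langle\lambda_i,Y_i\rangle>0$ on $\{J=i\}$, we get $b_i\ge0$.

Up to a null set, $\{J=i\}$ is the event that $Y$ lies in a convex polyhedron. Tilting the conditional law by $e^{\langle v,Y_i\rangle}$ gives another Gaussian law, with the same covariance, conditioned on that polyhedron. By (F2), the function $v\mapsto\log\mathbb E[e^{\langle v,Y_i\rangle}\mid J=i]$ has Hessian $\preceq\Sigma_i$ everywhere. Taylor's formula gives (2).

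In general, apply this to $Y^\eta=Y+\eta\zeta$, where $\zeta$ is an independent standard Gaussian array. Along a sequence $\eta\to0$, the weights $\lambda^\eta$ converge to some $\lambda$ and, by tightness, $(Y^\eta,J^\eta)$ converges in law to some $(Y,J)$. Uniform integrability carries (2) to the limit. Fatou's lemma gives $\mathbb P(J\ne*)=\lim p_{\lambda^\eta}(Y^\eta)\ge p_\lambda(Y)$. □

**Proof of Theorem 4.1.** Let $I$ be finite, and take $\lambda$ and $J$ from Lemma A.1. Condition on $J=i$ and put $\xi=Y_i-b_i$, so that $Y_i\ge\xi$. By (2), Chernoff's bound and a union bound over the $k$ coordinates,
$$\mathbb P(Y_i+\kappa\sigma_i\ge0\mid J=i)\ge1-ke^{-\kappa^2/2}.\tag{3}$$

Next, let $G'$ be a copy of $G$ independent of $(Y,J)$, and let $\tau=\sqrt{t^2-1}$. Then $Y+\tau G'$ has the law of $a+tG$. Write $G'_i=AU$, where $A$ is injective and $U$ has the standard Gaussian law $\gamma$ in dimension at most $k$. By (2), $\mathrm{Cov}\,\xi\preceq AA^\top$. Hence $\xi=AV$ with $\mathbb EV=0$ and $\mathbb E|V|^2\le k$.

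Let $O=\{u:Au\ge0\}$, so that $\gamma(O)\ge\omega$. We may assume that $\omega>0$. Then
$$\begin{aligned}\mathbb P(Y_i+\tau G'_i\ge0\mid J=i)&\ge\mathbb P(U+V/\tau\in O)\\&=\mathbb E\int_O\exp\Big(\frac{\langle u,V\rangle}{\tau}-\frac{|V|^2}{2\tau^2}\Big)\gamma(du)\ \ge\ \omega\,e^{-k/(2\tau^2)}.\end{aligned}\tag{4}$$
The last step is Jensen's inequality for the product of the law of $V$ and $\gamma(\cdot\mid O)$.

Multiply (3) and (4) by $\mathbb P(J=i)$ and sum over $i$. This proves (i) and (ii) for finite $I$, except that the events on the left have non-strict inequalities.

Now enumerate a general $I$ and apply the finite case to $(Y_i-\frac1n\mathbf 1)_{i\le n}$, obtaining weights $\lambda^n$. The non-strict events for this array are contained in the strict events of the theorem. So (i) and (ii) hold with $p_\lambda(Y)$ replaced by $\mathbb P(\exists i\le n:\langle\lambda_i^n,Y_i\rangle>1/n)$. Pass to a subsequence along which $\lambda^n_i\to\lambda_i$ for every $i$, and apply Fatou's lemma. The resulting $\lambda$ does not depend on $\kappa$ or $t$. □

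**Proof of Corollary 4.2.** (i) Let $S$ be the max–min and $S_\lambda$ the weighted supremum, so that $S\le S_\lambda$. Put $\kappa=\sqrt{2\log2M}$ and $u=\mathbb ES+(\kappa+2)\bar\sigma$. Theorem 4.1(i) for the array $Y(x)-z-u\mathbf 1$ gives weights with
$$\mathbb P(S_\lambda>u)\le2\,\mathbb P(S>\mathbb ES+2\bar\sigma)\le2e^{-2}<\tfrac12 .$$
By (F1), $\mathbb ES_\lambda\le u+\bar\sigma$.

(ii) By continuity, some vector of the array is positive exactly when $H_{N_p}(Y)>v$. The same holds for $Y+\kappa\sigma$, because $\sigma$ is continuous. Theorem 4.1(i) gives
$$\mathbb P(H_{N_p}(Y)>v)\le\ell(v)\le(1-\delta)^{-1}\,\mathbb P(H_{N_p}(Y+\kappa\sigma)>v).$$
The function $\ell$ is non-increasing, and we integrate over $v>\psi^*$. □

**Lemma A.2.** *Let $T$ be a countable centered Gaussian family with $\mathbb P(\sup_Th>1)\le\bar\Phi(s)$ for some $s\ge1$. Then $\rho(T)\le1/s$ and $\mathbb E\sup_T|h|\le2$.*

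*Proof.* Each nonzero $h\in T$ satisfies $\bar\Phi(1/\|h\|)\le\bar\Phi(s)$, which gives the first claim. By symmetry, $\mathbb P(\sup_T|h|>1)\le2\bar\Phi(1)<1/2$, and (F1) gives the second. □

**Proof of Theorem 5.1.** (i) Choose an admissible $\lambda$ with $w+s\rho<1$. Almost surely, attaining $z$ forces $\sup T_{z,\lambda}>1$. Now apply (F1).

(ii) Suppose that $p(z;Y)<\omega e^{-M/2}\bar\Phi(s)$. Apply Theorem 4.1(ii) with $t=\sqrt2$ to the array $\mu(x)-z+g(x)/\sqrt2$. This gives weights with
$$\mathbb P\big(\exists x\in\mathcal X_0:\langle\lambda(x),g(x)\rangle>\sqrt2\,c(x)\big)<\bar\Phi(s)<\tfrac12 .$$
A single design that violated admissibility would make this probability at least $1/2$, so $\lambda$ is admissible. Lemma A.2 for $T_{z,\lambda}/\sqrt2$ gives $\Gamma_s(z)\le2\sqrt2+\sqrt2<5$.

(iii) Write $\Gamma=\Gamma_{\sqrt M}$. For $\mu=0$ and $z>0$, all weights are admissible. Increasing $z$ multiplies each element of $T_{z,\lambda}$ by a number in $(0,1]$. Hence $\Gamma$ is non-increasing, and in particular Lebesgue measurable. Also $\Gamma(uz)=\Gamma(z)/u$, so
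$$\mathrm{vol}\{\Gamma\ge u\}=u^{-M}\,\mathrm{vol}(\mathcal K).$$

If $M$ independent standard normals all exceed $1$, their normalized sum exceeds $\sqrt M$. Thus $\bar\Phi(\sqrt M)\ge\bar\Phi(1)^M$. Since $e^{-1/2}\bar\Phi(1)>1/11$, part (ii) gives $p\ge\omega\,11^{-M}$ on $\{\Gamma\ge5\}$. Integrating proves the lower bound.

If $u\ge1$ and $\Gamma(z)<1/u$, then $\Gamma_{u\sqrt M}(z)<1$, so $p(z;g)\le e^{-Mu^2/2}\le u^{-2M}$ by (i). Hence $p\le\min\{1,\Gamma^{2M}\}$, and
$$\mathbb EH_\infty(g)\le\int_0^1\mathrm{vol}\{\Gamma\ge v^{1/(2M)}\}\,dv=2\,\mathrm{vol}(\mathcal K).\qquad\square$$

The next lemma is a tail form of (F3), essentially due to Talagrand (1987). We include a derivation.

**Lemma A.3.** *Let $T$ be a countable centered Gaussian family with $\mathbb P(\sup_Th>1)\le q$, where $0<q\le1/10$. Then every $h\in T$ is a subconvex combination of fixed variables $Z_n$ in the closed span of $T$ with $\|Z_n\|\le K_1/\sqrt{\log(n/q)}$. The constant $K_1$ is universal.*

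*Proof.* Write $q=\bar\Phi(s)$, so that $s>1$. Since $\bar\Phi(s)\ge e^{-2s^2}$ for $s\ge1$, Lemma A.2 gives $\rho(T)^2\log(1/q)\le2$ and $\mathbb E\sup_T|h|\le2$.

Let $N=\lceil1/q\rceil\le q^{-2}$, and let $T'$ be the union of $N^2$ independent copies of $T$. By (F1),
$$\mathbb E\sup_{T'}|h|\le2+\rho(T)\sqrt{4\log N}\le6 .$$
So (F3) gives a sequence for $T'$ with $\|Z'_n\|^2\le36K_0^2/\log(n+1)$.

The spans of the copies are orthogonal, and $\sum_{n\le N}\|Z'_n\|^2\le52K_0^2N$. For some copy, the projections $Z_n$ of the $Z'_n$ onto its span therefore satisfy $\sum_{n\le N}\|Z_n\|^2\le52K_0^2/N$. Projection preserves the representation of the elements of that copy. We have $\log(nN)\le N$ for $n\le N$, and $\log(nN)\le2\log n$ for $n>N$. In both cases $\|Z_n\|^2\le72K_0^2/\log(nN)$. Identifying this copy with $T$ completes the proof. □

**Proposition A.4.** *Let $(G_{im})_{i\in I,\,m\le M}$ be a countable centered Gaussian array whose $M$ columns are independent, and let $z_i\in\mathbb R^M$. For a universal $C$ and every $t\ge C\sqrt M$, there is a partition $I=I_1\sqcup\dots\sqcup I_M$ with*
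$$\min\Big\{1,\sum_m\mathbb P(\exists i\in I_m:G_{im}>z_{im})\Big\}\le C^M\,\mathbb P(\exists i:tG_i>z_i).$$

*Proof.* Put $s=t/\sqrt2$. Theorem 4.1(ii) for the array $sG_i-z_i$ gives weights such that, with $c_i=\langle\lambda_i,z_i\rangle$,
$$q:=\mathbb P(\exists i:s\langle\lambda_i,G_i\rangle>c_i)\le(2\sqrt e)^M\,\mathbb P(\exists i:tG_i>z_i).$$
It suffices to bound the left side of the proposition by $10Mq$. We may therefore assume that $q<1/10$, which forces $c_i\ge0$ for all $i$.

Suppose that $\langle\lambda_i,G_i\rangle=0$ almost surely. By independence, $G_{im}=0$ for all $m$ in the support of $\lambda_i$, and one such $m$ has $z_{im}\ge0$. Place $i$ in that $I_m$, where it contributes nothing.

If any indices remain, they have $c_i>0$, and $q>0$. Lemma A.3 gives subconvex representations
$$s\langle\lambda_i,G_i\rangle/c_i=\sum_n\pi_{in}Z_n .$$
Let $Z_{nm}$ be the projection of $Z_n$ onto the closed span of column $m$. These spans are orthogonal, so $\sum_m\|Z_{nm}\|\le\sqrt M\,\|Z_n\|$ and
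$$s\lambda_{im}G_{im}/c_i=\sum_n\pi_{in}Z_{nm}.\tag{5}$$
The series converges absolutely in $L^2$, and hence almost surely.

Let $u_n=2\sqrt{\log(n/q)}$ and $E_m=\{Z_{nm}\le u_n\|Z_{nm}\|\text{ for all }n\}$. Then $\mathbb P(E_m^c)\le\sum_n(q/n)^2\le q$. On $E_m$, the quantity (5) is at most
$$\beta_{im}:=\sum_n\pi_{in}u_n\|Z_{nm}\|\ \ge 0.$$
If $C\ge2\sqrt2K_1$, then $\sum_m\beta_{im}\le2K_1\sqrt M\le s$. Summing over the support of $\lambda_i$, we obtain
$$\sum_m c_i\beta_{im}/s\ \le\ c_i=\sum_m\lambda_{im}z_{im}.$$
So some $m$ with $\lambda_{im}>0$ has $c_i\beta_{im}/s\le\lambda_{im}z_{im}$. Place $i$ in that $I_m$.

On $E_m$, equation (5) now gives $G_{im}\le z_{im}$ for every $i\in I_m$. The sum in the proposition is thus at most $Mq$. □

**Proof of Theorem 6.1 and Corollary 6.2.** If $Y(x)>z$ and $x\in\mathcal X_m$, then $Y_m(x)>z_m$. This gives $p\le Q$ under any dependence between the objectives. Proposition A.4 with thresholds $z-\mu(x)$ gives the other inequality. This proves Theorem 6.1 and Corollary 6.2(i).

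For (ii), note that $H_1\le H_{N_p}\le N_pH_1$ and $H_1(g)=\sup_x\prod_mg_m(x)_+$. For every feasible $\theta$ we have $H_1(g)\le\prod_m\sup_x(g_m(x)/\theta_m(x))_+$. Independence then gives $\mathbb EH_1(g)\le\Pi$.

For the lower bound, let $t=C\sqrt M$ and $v=10(Ct)^M\,\mathbb EH_1(g)>0$. Let $I$ consist of the pairs $(x,z)$ with $x\in\mathcal X_0$, rational $z>0$ and $\prod_mz_m>v$. By Markov's inequality,
$$\mathbb P(\exists(x,z)\in I:tg(x)>z)\le C^{-M}/10 .$$
Take the partition from Proposition A.4, and set $b_m(x)=\inf\{z_m:(x,z)\in I_m\}$. Then $\mathbb P(\exists x\in\mathcal X_0:g_m(x)>b_m(x))\le1/10$, and in particular $b_m(x)>0$.

If $\prod_mb_m(x)>v$, some $(x,z)\in I$ has $z<b(x)$ and so lies in no $I_m$, which is impossible. Hence $\prod_mb_m(x)\le v$, and all $b_m(x)$ are finite. By Lemma A.2, $\mathrm{KG}(g_m/b_m)\le2$. Choose $\theta_m=b_m$ for $m<M$ and $\theta_M=1/\prod_{m<M}b_m\ge b_M/v$. This gives $\Pi\le2^Mv$, as required. □

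**Proof of Theorem 7.1.** *Sufficiency.* Regard $\mathrm{HV}$ as a function of the array $(y_{xm})$, and let
$$\mathcal L_{ml}=\sum_{x,x'\in X}D_{ml}(x,x')\,\partial_{xm}\partial_{x'l}.$$
We show that $\mathcal L_{ml}\mathrm{HV}\ge0$ as a distribution for all $m$ and $l$. The claim then follows by applying (F4) to the convolution of $\mathrm{HV}$ with a smooth compactly supported density, and shrinking the support.

First let $m=l$. By Fubini's theorem,
$$\mathrm{HV}(y)=\int_{\mathbb R_+^{M-1}}\max\Big\{0,\max_{x\in A(z)}y_{xm}\Big\}\,dz,\qquad A(z)=\{x:y_{xj}>z_j\text{ for all }j\ne m\}.\tag{6}$$
The set $A=A(z)$ does not depend on objective $m$. The integrand is the uniform limit of $F_\beta=\beta^{-1}\log(1+\sum_{x\in A}e^{\beta y_{xm}})$ as $\beta\to\infty$. Let $\pi$ be the corresponding softmax weights on $A\cup\{*\}$, and set $D_{mm}=0$ whenever an argument is $*$. By (a),
$$\mathcal L_{mm}F_\beta=\frac\beta2\sum_{x,x'\in A\cup\{*\}}\pi_x\pi_{x'}\big[D_{mm}(x,x)+D_{mm}(x',x')-2D_{mm}(x,x')\big]\ge0 .$$
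Non-negativity as a distribution is preserved by the limit and by the integration in (6).

Now let $m\ne l$, and write $u_x=y_{xm}$ and $v_x=y_{xl}$. Slicing along the other $M-2$ objectives expresses $\mathrm{HV}$ as an integral of planar hypervolumes
$$B_A(u,v)=\sum_{\emptyset\ne S\subset A}(-1)^{|S|+1}\big(\min_Su\big)_+\big(\min_Sv\big)_+ ,$$
where $A$ does not depend on $u$ or $v$. Each term is a Lipschitz function of $u$ times a Lipschitz function of $v$. Its mixed distributional derivatives are therefore locally bounded functions, equal almost everywhere to the classical derivatives.

Consider a point at which the coordinates are distinct and nonzero. List the non-dominated designs in the positive quadrant as $x_1,\dots,x_n$, by decreasing $u$. Near that point,
$$B_A(u,v)=\sum_{j=1}^nu_{x_j}v_{x_j}-\sum_{j=1}^{n-1}u_{x_{j+1}}v_{x_j}.\tag{7}$$
So $\mathcal L_{ml}B_A$ is the expression in (b), which is non-negative.

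*Necessity.* We can delete a design by sending its means to $-\infty$. We can delete an objective by setting all its means to $R$, dividing by $R$, and letting $R\to\infty$. By dominated convergence, both operations preserve the inequality.

Keep only objective $m$. One design with mean zero has expected hypervolume $\|g_m(x)\|/\sqrt{2\pi}$. Two designs with a common mean $L\to\infty$ have expected hypervolume $L+\|g_m(x)-g_m(x')\|/\sqrt{2\pi}+o(1)$. These two cases give (a).

For (b), keep objectives $m,l$ and designs $x_1,\dots,x_n$, with means $L(n+1-j,\ j)$. Under both processes, (7) holds outside an event of probability $O(e^{-cL^2})$ for some $c>0$. Both sides of (7) have second moments that are polynomial in $L$. The difference of expected hypervolumes therefore converges to the expression in (b). □

**Proof of Theorem 7.2.** Compare the zero process with $g$. Condition (a) is automatic, and (b) is (1). So if (1) holds, then for every finite $X$ with $|X|\le N_p$,
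$$\mathbb EH_{N_p}(\mu+g)\ge\mathbb E\,\mathrm{HV}((\mu+g)(X))\ge\mathrm{HV}(\mu(X)).$$
Taking the supremum over $X$ gives $\alpha\ge0$.

Conversely, fix such an $X$ and arbitrary mean values on it. Extend them to a continuous $\nu$, and put $\mu_R=\nu-R\,\mathrm{dist}(\cdot,X)\mathbf 1$. As $R\to\infty$, only designs arbitrarily close to $X$ stay above the reference point. Hence
$$H_{N_p}(\mu_R+g)\downarrow\mathrm{HV}((\nu+g)(X)),\qquad H_{N_p}(\mu_R)\downarrow\mathrm{HV}(\nu(X)).$$
By dominated convergence, $\alpha(\mu_R,g)\ge0$ for all $R$ implies $\mathbb E\,\mathrm{HV}((\nu+g)(X))\ge\mathrm{HV}(\nu(X))$. Theorem 7.1 now gives (1). □

**Proof of Corollary 7.3.** (i) We follow the martingale scheme of Bect et al. (2019). Write $H=H_{N_p}$. Let $\mu_n$ and $k_{n,m}$ be the posterior mean and kernels after $n$ steps, and let $\alpha_n(x)$ be the HV-KG of evaluating $x$.

By Theorem 7.2, $H(\mu_n)$ is a submartingale with conditional increments $\max_x\alpha_n(x)$. The same theorem with $g=f-\mu_n$ gives $\mathbb EH(\mu_n)\le\mathbb EH(f)<\infty$. The increments are thus summable, and $\max_x\alpha_n(x)\to0$ almost surely.

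By martingale convergence in spaces of continuous functions, $\mu_n$ and $k_{n,m}$ converge uniformly almost surely. Their limits $\mu_\infty$ and $k_{\infty,m}$ are the conditional mean and kernels given all the data. Fix $x$, let $\tau_m^2$ be the noise variances, and define
$$F(\varepsilon)=H\Big(\Big(\mu_{\infty,m}+\frac{k_{\infty,m}(\cdot,x)\,\varepsilon_m}{\sqrt{k_{\infty,m}(x,x)+\tau_m^2}}\Big)_{m\le M}\Big).$$
Passing to the limit in $\alpha_n(x)\to0$ gives $\mathbb EF(\varepsilon)=F(0)$, where the expectation is over a standard normal $\varepsilon$.

By (6), $F$ is convex in each coordinate separately. Integrating one coordinate at a time, we see that each of the $M$ applications of Jensen's inequality is an equality. A convex function on $\mathbb R$ with equality under a Gaussian law is affine, and a non-negative affine function is constant. By induction on the coordinates and continuity, $F$ is constant.

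Let $S=\{m:k_{\infty,m}(x,x)>0\}$. Almost surely, for all $x\in\mathcal X_0$ and $m\notin S$, we have $f_m(x)=\mu_{\infty,m}(x)$. If $S\neq\emptyset$, then $\mu_{\infty,m}(x)\le0$ for some $m\notin S$, since otherwise the design $x$ alone would make $F$ unbounded. Whether or not $S$ is empty, $f(x)$ and $\mu_\infty(x)$ therefore dominate the same part of the positive orthant.

By continuity, $\mathrm{HV}(f(X))=\mathrm{HV}(\mu_\infty(X))$ for all finite $X$. Hence $\mathrm{HV}(\mu_n(X))\to\mathrm{HV}(f(X))$ uniformly over $|X|\le N_p$, which proves (i).

(ii) Take $M=2$, $N_p=1$ and two designs. Let the four objective values be independent with unit variance, with prior means $(2,2)$ and $(-1,-1)$.

While the second design is unobserved, evaluating one of its objectives leaves the other mean at $-1$. That evaluation has value exactly zero, clamped or not. Evaluations of the first design have strictly positive value as long as both of its posterior means are positive. By Kolmogorov's maximal inequality for martingales, these means stay positive forever with probability at least $1/2$.

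On that event the second design is never evaluated and never recommended. Its objective values are independent of this event and of the first design. With positive probability it therefore has strictly larger hypervolume than every recommendation. □
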